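# NO DIMENSION-FREE LINEAR RATE FOR STRONGLY CONVEX OPTIMIZATION WITH UNIMODAL SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The unimodal Frank-Wolfe algorithm of Chen and Mitra reduces a local optimality gap at the rate $O(1/\sqrt t)$. Over a convex set, strong convexity of the objective permits a linear rate that is independent of the dimension. This paper shows that a unimodality constraint can make such a rate impossible. Consider smooth, strongly convex objectives with condition number $\kappa$ over unimodal probability vectors of arbitrary length. For $\kappa\ge\kappa_0$ and $\epsilon\le\kappa^{-C}$, where $\kappa_0$ and $C$ are large absolute constants, reaching gap $\epsilon$ takes $\Theta(\sqrt\kappa\,\log^2(1/\epsilon))$ value-and-gradient queries in the worst case. With two unimodal vectors and $\kappa\ge\kappa_0$, the number of queries is polynomial in $1/\epsilon$. Both lower bounds hold for all randomized algorithms, in dimension at most $1/\epsilon$.

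***Index Terms*—** Unimodal, Frank-Wolfe gap, oracle complexity, strong convexity, lower bounds

## 1. INTRODUCTION

A signal measured along a line that passes a source often has a single peak, even when its propagation law is unknown. Chen and Mitra [1] use this to localize sources by optimizing over unimodal vectors. With the normalization used in their application, the problem is

$$\mathscr P:\quad \text{minimize } f(x^1,\dots,x^p)\quad\text{subject to } x^1,\dots,x^p\in\mathscr U\cap\Delta .$$

Here $\Delta\subset\mathbb R^n$ is the probability simplex, and $\mathscr U$ consists of the nonnegative vectors with $x_1\le\dots\le x_s\ge\dots\ge x_n$ for some *mode* $s$. The analysis in [1] concerns $p=1$, and the application has $p=2$ unimodal factors.

The algorithm of [1] reaches gap $\epsilon$ in $O(\epsilon^{-2})$ inexpensive steps. This is the same bound as for non-convex objectives over convex sets [2], which suggests that unimodality costs little. We ask how far the rate can be improved when $f$ is strongly convex, so that the constraint is the only source of non-convexity.

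**Relation to Prior Work:** Over convex sets, the optimal dimension-free number of queries at high accuracy is of order $\sqrt\kappa\log(1/\epsilon)$ [3, 4]. An unknown mode is commonly handled by solving a convex problem for each candidate [5, 6], which multiplies this count by $n$. To our knowledge, no larger lower bound than the convex one was known for strongly convex $f$ in $\mathscr P$.

For non-convex objectives, finding a stationary point takes $\Theta(\log(1/\epsilon))$ queries on a line [7], polynomially many in the plane [8, 9], and $\Theta(\epsilon^{-2})$ in dimension seven [10]. These bounds use non-convex functions. Recent lower bounds for Frank-Wolfe methods [11] restrict access to the feasible set, whereas here the set is known and projections are free. Our one-vector bound is closest in spirit to [12], which places a hard convex problem on each fiber of a mixed-integer set. That result concerns global minima over disjoint pieces. Here the pieces overlap, and only a stationary point is requested.

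**Our Contributions:** First, we give an algorithm for $p=1$ that uses $O(\sqrt\kappa\log^2(1/\epsilon))$ queries in every dimension. Second, we prove a matching lower bound for $\kappa\ge\kappa_0$ and $\epsilon\le\kappa^{-C}$. In this range, the best dimension-free gap after $t$ queries is therefore $\exp(-\Theta(\sqrt t/\kappa^{1/4}))$. Third, for $p=2$ and $\kappa\ge\kappa_0$, we prove that $\epsilon^{-\Omega(1)}$ queries are needed as $\epsilon\to0$. The main tool is an objective of bounded condition number in which the mode acts as an almost free real variable.

## 2. ALGORITHM DESIGN

### 2.1. Review of the Gap and the Oracle Model

Norms are Euclidean, and $e_s$ is a coordinate vector. The symbols $O(\cdot)$, $\lesssim$ and $\asymp$ hide absolute constants. A function is $L$-smooth if its gradient is $L$-Lipschitz.

Call $i\in\{1,\dots,n-1\}$ an *edge*, write $(Dx)_i=x_{i+1}-x_i$, and set

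$$\mathcal C_s=\{x:(Dx)_i\ge0\text{ for }i<s,\ (Dx)_i\le0\text{ for }i\ge s\},\qquad \Delta_s=\mathcal C_s\cap\Delta .$$

The union $\Delta_s\cup\Delta_{s+1}$ is convex, because it results from dropping the constraint on edge $s$. For a tuple of modes $s$, let $\Delta_s=\prod_i\Delta_{s_i}$ and $\phi(s)=\min_{\Delta_s}f$. The gap at $x\in\Delta_s$ is

$$g(x,s)=\max\{\langle\nabla f(x),x-x'\rangle: x'\in\Delta_{s'},\ \|s'-s\|_\infty\le1\}.$$

For $p=1$, this is the gap of [1, Eq. (7)] on the simplex. The pair $(x,s)$ is *$\epsilon$-stationary* if $g(x,s)\le\epsilon$. Thus an algorithm may break ties between modes as it wishes. For convex $f$,

$$g(x,s)\ge\phi(s)-\phi(s')\qquad\text{whenever }\|s'-s\|_\infty\le1. \tag{1}$$

Let $\mathcal F_\kappa$ be the class of $1$-smooth, $(1/\kappa)$-strongly convex functions on $\mathbb R^{pn}$. A query returns $f$ and $\nabla f$ at any point, feasible or not. All other computation is free.

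### 2.2. Searching over the Modes

Let $p=1$ and $x^0\in\Delta$. Since $\Delta$ has squared diameter $2$, a minimizer of $\langle\nabla f(x^0),\cdot\rangle$ over a closed subset of $\Delta$ has objective error at most $1$ on that subset. From such a start, accelerated projected gradient [3, Sec. 2.2] finds $\hat x_s\in\Delta_s$ with $f(\hat x_s)\le\phi(s)+\delta$ in $O(\sqrt\kappa\log(1/\delta))$ queries. We combine it with a bracketing search in the style of [13, 7].

**Algorithm 1.** Mode search

1. Set $\delta=\epsilon^2/8$ and $W=\lceil2/\delta\rceil$. Let $s_0$ index a smallest entry of $\nabla f(x^0)$.
2. Define $\psi(s)=f(\hat x_s)+\delta|s-s_0|$, evaluated only when needed, and $\psi(0)=\psi(n+1)=\infty$.
3. Start with $(a,s,b)=(\max\{0,s_0-W\},\,s_0,\,\min\{n+1,s_0+W\})$.
4. While $b-a>2$, let $t$ be a rounded midpoint of the longer of $[a,s]$ and $[s,b]$. The new triple is whichever of $s,t$ has smaller $\psi$, together with its two neighbors among $a,s,t,b$.
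5. Return $(\hat x_s,s)$.

**Theorem 1** (Upper Bound)**.** *Let $p=1$, $n\ge2$, $\epsilon\le1/2$ and $f\in\mathcal F_\kappa$. Algorithm 1 returns an $\epsilon$-stationary pair after $O(\sqrt\kappa\,\log(1/\epsilon)\log\min\{n,1/\epsilon\})$ queries.*

*Proof.* We have $\phi(s_0)\le f(e_{s_0})\le\min_\Delta f+1$. Hence $\psi(s)\le\min\{\psi(a),\psi(b)\}$ initially, and Step 4 preserves this. Two iterations halve the longer subinterval, up to rounding, which gives the query count.

At termination, $f(\hat x_s)\le\phi(s')+2\delta$ for $|s'-s|\le1$. For $x'\in\Delta_{s'}$, the point $\hat x_s+\frac\epsilon2(x'-\hat x_s)$ lies in $\Delta_s\cup\Delta_{s'}$. Smoothness gives $\frac\epsilon2\langle\nabla f(\hat x_s),\hat x_s-x'\rangle\le2\delta+\epsilon^2/4=\epsilon^2/2$. □

## 3. DESIGN OF THE HARD OBJECTIVES

Warm starts might seem able to remove one logarithm from Theorem 1. To prevent this, the minimizer must travel far as the mode advances, while the minimum value falls only slightly. We first construct such minimizers and their Lagrange multipliers, and then interpolate an objective.

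### 3.1. Properties of the Unimodal Set

In Sections 3.1 and 3.2, vectors have length $m$, a power of $5$. The *scales* $K,\ell$ range over $1,5,25,\dots,m$. For a parameter $A\ge1$, put

$$w(t)=\max\{t^{1/3},At^{1/6}\},\qquad d(t)=\sqrt t\,w(t).$$

Then

$$r^{1/6}\le w(rt)/w(t)\le r^{1/3}\qquad(r\ge1,\ t>0). \tag{2}$$

Fix an integer *center* $0\le c\le m$, and draw $t$ uniformly from $(0,2K)$. Let $a$ be the largest even multiple of $K$ with $a\le c-t$. Let $b$ be the smallest odd multiple of $K$ with $b\ge c+t$. Define $X_K^c(r)=\Pr(a<r\le b)$ for $1\le r\le m$. Then

$$(DX_K^c)_i=\Pr(a=i)-\Pr(b=i),\qquad c-4K<a<c<b<c+4K. \tag{3}$$

So the vector rises only at even multiples of $K$ and falls only at odd multiples.

Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[1,5]$ and vanishes outside $(1/2,6)$. For an integer $M\ge100$, define

$$\Lambda^c_\ell(i)=\omega\Big(\frac{i-c}{M\ell}\Big)\cos^2\frac{\pi i}{2\ell}-\omega\Big(\frac{c-i}{M\ell}\Big)\sin^2\frac{\pi i}{2\ell},$$

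$$x^c=\sum_Kw(K)X_K^c,\qquad \lambda^c=\sum_\ell\ell\,w(\ell)\Lambda_\ell^c,\qquad P(c,c')=\langle\lambda^c,Dx^{c'}\rangle .$$

Since $m$ is an odd multiple of every scale, the construction is symmetric under reversal:

$$x^{m-c}_{m+1-r}=x^c_r,\qquad\lambda^{m-c}_{m-i}=-\lambda^c_i. \tag{4}$$

**Proposition 1.** *For a sufficiently large absolute constant $M$, and with $k=|c-c'|$:*

1. $\|x^c-x^{c'}\|+\|D^{\mathrm T}(\lambda^c-\lambda^{c'})\|\lesssim d(k)$.
2. *$P(c,c)=0$ and $P(c,c')\ge0$. If $k\ge2M$, then $P(c,c')\gtrsim d(k)^2$.*

*Proof.* We begin with part 2. By (4), assume $c\le c'$. Put $h=5k/(2M)$. Expand $P$ over $\ell$, $K$ and the edge $i$, keeping only terms with $(DX^{c'}_K)_i\ne0$.

If $i<c$, then $i$ is an even multiple of $K$ and $c-i<4K$. The factor $\omega$ vanishes unless $M\ell/2<4K$. In that case $\ell$ divides $K$, and the sine vanishes. These terms are zero.

If $i>c'$, then $i$ is an odd multiple of $K$ and $i-c<k+4K$. The cosine vanishes unless $\ell\ge5K$. A nonzero term therefore needs $M\ell/2<k+\ell$, which gives $5\le\ell<h$. No such term exists when $k\le2M$. In general, by (2), their total magnitude is at most

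$$\sum_{\ell<h}\ell\,w(\ell)\sum_{K<h}w(K)\le6\,d(h)^2 .$$

All terms with $c\le i\le c'$ are nonnegative. If $k\ge2M$, choose $K$ with $k/40<K\le k/8$. Every rising edge $i$ of $X_K^{c'}$ satisfies $k/2<i-c<k$. For each such edge, choose $\ell$ with $1\le(i-c)/(M\ell)<5$. Then $h/25<\ell<K$, so $\Lambda^c_\ell(i)=1$. The rises sum to $1$, so these terms contribute at least

$$w(k/40)\,\frac h{25}\,w(h/25)\ge\frac1{75}\Big(\frac M{100}\Big)^{1/6}d(h)^2 .$$

Fix $M$ so that this is at least $7d(h)^2$. Since $d(h)\asymp d(k)$, part 2 follows.

For part 1, the event $a<r\le b$ says that $t$ exceeds a threshold that is $1$-Lipschitz in $c$. Thus $X_K^c$ has $O(K)$ nonzero entries, each of size $O(1)$ and $O(1/K)$-Lipschitz in $c$. The same is true of $KD^{\mathrm T}\Lambda_K^c$. Indeed, the formula for $\Lambda_K^c$ vanishes at $i=0$ and $i=m$, its $i$-derivative is $O(1/K)$, and its mixed $(i,c)$-derivative is $O(1/K^2)$. The left side of part 1 is therefore $O(\sum_Kd(K)\min\{1,k/K\})$. By (2), this sum decays geometrically on both sides of $K\approx k$, and it is $O(d(k))$. □

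We next give the construction a direction of descent, with strict descent at every change of mode.

**Proposition 2.** *There is a constant $\theta\in(0,1]$ such that, for each sign $\pm$, there are numbers $\tau_s$ and vectors $z_s\in\mathcal C_s$, $G_s\perp\mathbf 1$, for $1\le s\le m$, with the following properties.*

1. *The $\tau_s$ do not depend on $A$. They satisfy $|\tau_s-s|\le1$ and $1\lesssim\tau_{s+1}-\tau_s\le2$.*
2. *$\langle G_s,z_s\rangle=0\le\langle G_s,x\rangle$ for all $x\in\mathcal C_s$.*
3. *With $k=|s-s'|$, we have $\|z_s-z_{s'}\|+\|G_s-G_{s'}\|\lesssim d(k)$ and*
$$-\langle G_s,z_{s'}\rangle\mp\theta A^2(\tau_{s'}-\tau_s)\gtrsim d(k)^2. \tag{5}$$
4. *For $A\in[1,A_1]$, the vectors are $O(A_1^4)$-Lipschitz in $A$. At $A=1$, the vectors for the two signs differ by $O(1)$.*

*Proof.* Consider the sign $+$, and use only odd centers. Form $\hat\lambda^c$ by adding $A$ to $\lambda^c$ on each even edge in $(c,c+2M)$. Let $\hat P(c,c')=\langle\hat\lambda^c,Dx^{c'}\rangle$. Proposition 1(1) remains true for $\hat\lambda$, because $d(k)^2\ge A^2k$ for $k\ge1$.

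By (3), $\hat P\ge P$ and $\hat P(c,c)=0$. For odd $c'>1$, the scale $K=1$ gives $(Dx^{c'})_{c'-1}\ge A/2$. Hence $\hat P(c,c')\ge A^2/2$ when $0<c'-c\le2M$. Also $d(k)\asymp A$ for $1\le k\le2M$. With Proposition 1(2), a sufficiently small $\theta$ therefore gives

$$\hat P(c,c')-\theta A^2(c'-c)\gtrsim d(|c-c'|)^2. \tag{6}$$

When $0<c-c'<2M$, this bound comes from the second term on the left.

For a small constant $\eta>0$ and odd $c$, define

$$\begin{aligned}
z_c&=x^c,&G_c&=-D^{\mathrm T}(\hat\lambda^c+\eta Ae_c),&\tau_c&=c,\\
z_{c+1}&=x^c-\eta Ae_c,&G_{c+1}&=-D^{\mathrm T}\hat\lambda^c,&\tau_{c+1}&=c+\eta^2/(2\theta).
\end{aligned}$$

For $c=m$, omit the second line and the $\eta$ term. Part 1 is immediate. The rise on edge $c-1$, when that edge exists, ensures $z_{c+1}\in\mathcal C_{c+1}$. The multiplier defining $G_s$ is nonpositive on edges $i<s$ and nonnegative on edges $i\ge s$. Part 2 follows from these signs, from $\hat P(c,c)=0$, and from

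$$(Dx^c)_c=0,\qquad(D^{\mathrm T}\hat\lambda^c)_c=0. \tag{7}$$

The norm bound in part 3 follows from Proposition 1(1). If $\{s,s'\}=\{c,c+1\}$, the left side of (5) equals $\eta^2A^2/2$ in either order. If $s,s'$ have different centers $c,c'$, then $k\asymp|c-c'|$, and the left sides of (5) and (6) differ by at most

$$\eta A|(Dx^{c'})_c|+\eta A|(D^{\mathrm T}\hat\lambda^c)_{c'}|+O(\eta^2A^2).$$

The first term is absent if $c=m$. By (7) and Proposition 1(1), the difference is $O(\eta\,d(k)^2)$. This proves (5) for small $\eta$.

For the sign $-$, reverse the vectors with index $m+1-s$, and use the numbers $m+1-\tau_{m+1-s}$.

Finally, $w(K)$ depends on $A\in[1,A_1]$ only if $K\le A_1^6$, and it is $K^{1/6}$-Lipschitz in $A$. The vectors therefore have Lipschitz constant $O(\sum_{K\le A_1^6}K^{2/3})=O(A_1^4)$. At $A=1$, the vectors of both signs lie within $O(1)$ of $x^s$ and $-D^{\mathrm T}\lambda^s$, by (4) and Proposition 1(1). □

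### 3.2. The Mode as a Real Variable

We use the following theorem of Azagra and Mudarra [14, Thm. 1.3]; see [15] for finite sets. Suppose that values $F$ and vectors $G$, given on any subset of a Euclidean space, satisfy

$$F(z')-F(z)-\langle G(z),z'-z\rangle\ge\frac1{2L}\|G(z')-G(z)\|^2 \tag{8}$$

for all $z,z'$ in that subset. Then they are the values and gradients of an $L$-smooth convex function on the whole space.

For large $R$, let $m$ be the least power of $5$ with $m\ge R^6$, and let $H=\mathbf 1^\perp\subset\mathbb R^m$. Let $\sigma_s^\pm=\tau_s/m$, using the numbers of the corresponding sign.

**Proposition 3.** *There are absolute constants $0<\mu_0\le1\le L_0$ with the following property. For all large $R$, there is a $\mu_0$-strongly convex, $L_0$-smooth function $F$ on $H\times\mathbb R$, with $|F(0)|+\|\nabla F(0)\|\le R^{O(1)}$, such that $E_s(u)=\min_{x\in H\cap\mathcal C_s}F(x,u)$ satisfies*

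$$E_s(\sigma_s^\pm+a)=a^2/2\qquad\text{for }1/R\le\pm a\le1. \tag{9}$$

*Proof.* Set $\gamma=(\theta Rm)^{-1/2}\lesssim R^{-7/2}$. For $1/R\le|a|\le1$, apply Proposition 2 with the sign of $a$ and with $A=\sqrt{R|a|}$. Let $z_{s,a}$ be the projection of $\gamma z_s$ onto $H$. Let $G_{s,a}=\gamma G_s$ and $\sigma_{s,a}=\sigma_s^{\operatorname{sign}a}$. At the point $(z_{s,a},\sigma_{s,a}+a)$, prescribe the value $a^2/2$ and the gradient $(G_{s,a},a)$.

Compare $(s,a)$ with $(s',a')$. Put $b=|a-a'|$, $k=|s-s'|$ and $r=\gamma d(k)$, where $d$ uses the parameter $A$ of $a$. The two values of $A$ differ by at most $Rb$, and $b\ge2/R$ if the signs differ. Proposition 2(4), used through $\pm1/R$ in the latter case, gives

$$\|z_{s',a}-z_{s',a'}\|+\|G_{s',a}-G_{s',a'}\|\lesssim\gamma R^3b\lesssim R^{-1/2}b. \tag{10}$$

Also $r^2\ge k^{5/3}/(Rm)\ge(k/m)^2$. Hence the two points differ by $O(r+b)$, and so do the two gradients.

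The left side of (8) equals

$$\begin{aligned}
\mathcal B={}&\tfrac12b^2+\big[-\langle G_{s,a},z_{s',a}\rangle-a(\sigma_{s',a}-\sigma_{s,a})\big]+\langle G_{s',a'},z_{s',a}\rangle\\
&+\langle G_{s,a}-G_{s',a'},\,z_{s',a}-z_{s',a'}\rangle-a(\sigma_{s',a'}-\sigma_{s',a}).
\end{aligned}$$

The bracket is $\gtrsim r^2$ by (5). The next term is nonnegative by Proposition 2(2). The fourth term is $O(R^{-1/2}b(r+b))$ by (10). The last term vanishes unless the signs differ, and then its magnitude is at most $2|a|/m\le Rb^2/m$. Thus $\mathcal B\gtrsim r^2+b^2$ for large $R$. In particular, distinct indices give distinct points, since otherwise the two values of $\mathcal B$ would sum to zero.

Write $\delta z$ and $\delta G$ for the differences of the points and of the gradients. We have shown that $\mathcal B\ge\mu_0(\|\delta z\|^2+\|\delta G\|^2)$ for some constant $\mu_0\in(0,1]$. Subtracting the function $\frac{\mu_0}2\|\cdot\|^2$ from the data leaves

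$$\mathcal B-\tfrac{\mu_0}2\|\delta z\|^2\ge\tfrac{\mu_0}4\|\delta G-\mu_0\delta z\|^2 .$$

Apply the extension theorem and add the quadratic back. This gives $F$ with $L_0=\mu_0+2/\mu_0$. By Proposition 2(2), $z_{s,a}$ minimizes $F(\cdot,\sigma_{s,a}+a)$ on $H\cap\mathcal C_s$, which proves (9). All the data have size $R^{O(1)}$, so smoothness gives the bounds at $0$. □

### 3.3. Embedding a Non-Convex Problem

Let $p\in\{1,2\}$, $1/B\le\mu\le\mu_0$ and $0\le n_0\le B$. Call a function $h(u,y)$ on $\mathbb R^p\times\mathbb R^{pn_0}$ *admissible* if:

- $h$ is $B$-smooth, $|h|\le B$ and $\|\nabla h\|\le B$;
- for every $u$, the function $y\mapsto\frac\mu2\|y\|^2+h(u,y)$ is $\mu/2$-strongly convex and $6$-smooth.

Let $\bar h(u)$ be the minimum of the latter function. No convexity in $u$ is assumed. Call $\bar u\in[0,1]^p$ *critical* if $\partial_i\bar h(\bar u)\ge-1/B$ whenever $\bar u_i<1$, and $\partial_i\bar h(\bar u)\le1/B$ whenever $\bar u_i>0$. Put $L_1=L_0+7$ and $\kappa_0=4L_1/\mu_0$.

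**Proposition 4.** *There is an absolute constant $C_1$ such that, for large $B$, the following holds in some dimension $n\le B^{C_1}$. Any algorithm that finds $B^{-C_1}$-stationary pairs for $\mathcal F_{4L_1/\mu}$ yields an algorithm that finds critical points for admissible $h$, with the same number of queries and the same success probability.*

*Proof.* Take $R=B^8$ and $n=m+1+n_0$. Let $Z$ be a sufficiently large fixed power of $B$. Define $v^0\in\mathbb R^n$ by $v_n^0=Z^3$ and

$$(Dv^0)_i=0\ \ (i<m),\qquad(Dv^0)_m=-Z,\qquad(Dv^0)_i=-Z^2\ \ (i>m).$$

Write $v-v^0$ in orthonormal coordinates $(x,u,\xi,y)$. Here $x\in H$ is supported on the first $m$ entries. The scalar $u$ is the component along $(1,\dots,1,-m,0,\dots,0)$, which has $m$ ones. The scalar $\xi$ is the component along $\mathbf 1$, and $y\in\mathbb R^{n_0}$ is the remainder. Differences on edges $i<m$ depend only on $x$. Define

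$$f_0(v)=F(x,u)+\tfrac\mu2(\xi^2+\|y\|^2),\qquad \hat f(v^1,\dots,v^p)=\sum_if_0(v^i)+B^{-6}h(u,B^3y).$$

In the last term, $u$ and $y$ collect the coordinates of all $p$ vectors.

The $uu$ and $uy$ Hessian blocks of that term have total norm at most $2B^{-2}$ almost everywhere. Hence $\hat f$ is $\mu/4$-strongly convex and $L_1$-smooth. Moreover,

$$\tfrac\mu4\|v-v^0\|^2-B^{O(1)}\le f_0(v)\le L_0\|v-v^0\|^2+B^{O(1)}, \tag{11}$$

with exponents that do not depend on $Z$. Let $\hat\phi(s)$ be the minimum of $\hat f$ on $\prod_i\mathcal C_{s_i}$.

*Normalization.* Every $\mathcal C_j$ contains the constant vectors. By (11), each minimizing $v^i$ is therefore within $B^{O(1)}Z^2<Z^3$ of $v^0$, so it is positive. It has $\xi=0$, because the cones are invariant under adding constants. Its entries thus sum to $S=\sum_rv_r^0$. Consequently

$$f(v)=\hat f(Sv)/(L_1S^2)$$

belongs to $\mathcal F_{4L_1/\mu}$ and has $\phi=\hat\phi/(L_1S^2)$. One query to $h$ answers a query to $f$, and $S$ is polynomial in $B$.

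Given $s$, put $\bar u_i=(s_i-1)/(m-1)$. By (1), it suffices to show the following. Unless all $s_i\le m$ and $\bar u$ is critical, changing one mode by one lowers $\hat\phi$ by at least $B^{-O(1)}$.

*Some mode exceeds $m$.* Let $\phi_0(j)=\min_{\mathcal C_j}f_0$. Since $|\hat\phi(s)-\sum_i\phi_0(s_i)|\le1$, it is enough to prove $\phi_0(j)\ge\phi_0(j-1)+3$ for $m<j\le n$.

The distance from $v^0$ to $\mathcal C_j$ is zero for $j=m$, lies in $[Z/2,Z]$ for $j=m+1$, and is at least $Z^2/2$ for $j=m+2$. So (11) settles the cases $j\le m+2$.

For $j\ge m+3$, note that $f_0$ is a function of the first $m+1$ entries plus $\frac\mu2\sum_{r>m+1}(v_r-v^0_r)^2$. Given $v\in\mathcal C_j$, replace $v_{j-1}$ by $\max\{v_{j-1},v_{j-1}^0\}$, and replace $v_r$ by $v_r^0$ for $r\ge j$. The new vector lies in $\mathcal C_{j-1}$. Since $v_j\ge v_{j-1}$, the cost falls by at least

$$\tfrac\mu2\big[(v_j-v_j^0)^2+(v_{j-1}^0-v_{j-1})_+^2\big]\ge\mu Z^4/4\ge3 .$$

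*All modes are at most $m$.* Drop the constraints on edges $i\ge m$. By (11), the relaxed minimizer is within $B^{O(1)}<Z/2$ of $v^0$, so it still satisfies them. Therefore

$$\hat\phi(s)=\min_u\Big\{\sum_iE_{s_i}(u_i)+B^{-6}\bar h(u)\Big\}. \tag{12}$$

The minimizing $y$ in the definition of $\bar h$ is $(2B/\mu)$-Lipschitz in $u$, and $\nabla\bar h$ equals $\nabla_uh$ there. So $\nabla\bar h$ is bounded by $B$ and is $3B^3$-Lipschitz.

At a minimizer $u$ of (12), the number $a_i=-B^{-6}\partial_i\bar h(u)$ is a subgradient of the convex function $E_{s_i}$ at $u_i$. It satisfies $|a_i|\le B^{-5}$. By (9) and monotonicity of subgradients, $|u_i-\bar u_i|\le B^{-5}+2/m$. Hence $\|\nabla\bar h(u)-\nabla\bar h(\bar u)\|\le1/(2B)$.

Suppose that $s_i<m$ and $\partial_i\bar h(\bar u)<-1/B$. Then $a_i\ge2/R$, and (9) forces $u_i=\sigma_{s_i}^++a_i$. Put $\beta=\sigma^+_{s_i+1}-\sigma^+_{s_i}$, so that $1/m\lesssim\beta\le1/R$. Increasing $s_i$ by one, with $u$ fixed, lowers the expression in (12) by

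$$\tfrac12a_i^2-\tfrac12(a_i-\beta)^2\ge\beta/R\ge B^{-O(1)}.$$

The other violation of criticality is handled in the same way with $\sigma^-$. □

## 4. CONVERGENCE ANALYSIS

We now build a binary search in which each comparison requires solving a fresh convex problem. The convex problems are Nesterov's chains [3], with the flattened links and random frames of Woodworth and Srebro [4]. The search for a hidden jump follows [7].

Fix smooth functions $\chi,\rho:\mathbb R\to[0,1]$. The function $\chi$ equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. The function $\rho$ vanishes outside $(-1,1)$, and its integer translates sum to $1$. Given an integer $N$, write $\chi_j(u)=\chi(Nu-j)$ and $\rho_j(u)=\rho(Nu-j)$.

**Theorem 2** (Lower Bound)**.** *There is an absolute constant $C$ with the following property. Let $p=1$, $\kappa\ge\kappa_0$ and $\epsilon\le\kappa^{-C}$. In some dimension $n\le1/\epsilon$, any randomized algorithm that finds an $\epsilon$-stationary pair with probability at least $1/2$ for every $f\in\mathcal F_\kappa$ needs $\Omega(\sqrt\kappa\log^2(1/\epsilon))$ queries in the worst case.*

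*Proof.* Put

$$\mu=4L_1/\kappa,\quad N=\lfloor\epsilon^{-1/(15C_1)}\rfloor,\quad B=N^{15},\quad T=\lfloor\mu^{-1/2}\ln N\rfloor,\quad\zeta=N^{-3}.$$

For large $C$, the integer $N$ is large, $\mu\ge1/N$ and $1\le T\le N$. Let $q\in(0,1)$ solve $q+1/q=2+\mu$. Then $q\ge e^{-\sqrt\mu}$, so $q^T\ge1/N$.

*The chains.* For $j=0,\dots,N$, draw independent uniformly random orthonormal frames $o_{j,1},\dots,o_{j,T}$ in dimension $N^{13}$. Within block $j$, write $y_i=\langle o_{j,i},y\rangle$ and $y_0=1$. Let $\varphi$ be even, with $\varphi(0)=0$ and $\varphi'(t)=\min\{(t-\zeta)_+,1\}$ for $t\ge0$. Define

$$\Phi_j(y)=\sum_{i=1}^T\varphi(y_{i-1}-y_i)+(1-q)\varphi(y_T).$$

This function is convex, $4$-smooth and $N$-Lipschitz.

For $\alpha\in[0,1]$, let $Y_j(\alpha)$ minimize $\frac\mu2\|y\|^2+\alpha\Phi_j(y)$. The minimum value $V(\alpha)$ does not depend on the frame, and $V(0)=0$. By strong convexity, $Y_j$ is bounded by $N^2$ and is $N^2$-Lipschitz. So $V'=\Phi_j\circ Y_j$ has size and Lipschitz constant $O(N^3)$.

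If $\varphi(t)$ were $t^2/2$, then $Y_j(1)$ would be $\sum_iq^io_{j,i}$. The actual gradient at that point has norm at most $2\zeta\sqrt T$. Hence

$$\langle o_{j,T},Y_j(1)\rangle\ge q^T-2\zeta\sqrt T/\mu>2\zeta. \tag{13}$$

*The instance.* Independently draw $J$ uniformly from $\{0,\dots,N-1\}$. Let $b_j=-1$ for $j\le J$ and $b_j=1$ otherwise. Set $h(u,y^0,\dots,y^N)=\sum_jh_j(u,y^j)$, where

$$h_j(u,y)=\chi\Big(\frac{\|y\|}{N^3}\Big)\Big[\chi_j(u)\Phi_j(y)+N^{-8}b_j\,u\,\rho_j(u)\big(1-\chi(y_T/\zeta)\big)\Big]-V(\chi_j(u)).$$

Say that a query *touches* block $j$ if $|Nu-j|<2$. A query touches at most four blocks, and the other blocks contribute neither value nor gradient.

On the support of the first cutoff, $\Phi_j=O(N^4)$. Thus $h$ and its first two derivatives are $O(N^6)$ almost everywhere. The $y$-Hessian of $h_j$ is $\nabla^2\Phi_j$ times a number in $[0,1]$, plus an error of norm $O(N^{-2})$. Since $\mu\ge1/N$, the function $h$ is admissible.

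The $y$-gradient of $\frac\mu2\|y\|^2+h_j(u,y)$ vanishes at $Y_j(\chi_j(u))$. Indeed, the first cutoff equals $1$ near that point. If $\rho_j(u)\ne0$, then $\chi_j(u)=1$, and by (13) the factor $1-\chi(y_T/\zeta)$ also equals $1$ nearby. By convexity that point is the minimizer, so

$$\bar h(u)=N^{-8}u\sum_jb_j\rho_j(u).$$

This equals $-N^{-8}u$ on $[0,J/N]$ and $N^{-8}u$ on $[(J+1)/N,1]$. Every critical point therefore lies in $[J/N,(J+1)/N]$.

*The information obtained.* Consider a modified oracle. On the $r$th touch of block $j$, for $r<T$, it deletes the $b_j$ term and keeps only the first $r$ summands of $\Phi_j$. From the $T$th touch onward it uses $h_j$ itself. The modification has no effect if $\|y^j\|\ge2N^3$, or if $|y^j_i|<\zeta/2$ for all $i\ge r$.

In a run with the modified oracle, the query making the $r$th touch depends on frame $j$ only through its first $r-1$ vectors. Condition on these vectors and on all randomness outside this frame. Each later frame vector is then uniform on the unit sphere of a subspace of dimension at least $N^{13}/2$. If $\|y^j\|<2N^3$, the spherical cap bound gives

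$$\Pr(|y_i^j|\ge\zeta/2)\le2\exp\Big(-\frac{N^{13}}4\Big(\frac{\zeta}{4N^3}\Big)^2\Big)=2e^{-N/64}.$$

A union bound over $j,r,i$ shows that the true and modified runs agree with probability $1-o(1)$ as $N\to\infty$.

Suppose that at most $Q\le\frac18T\log_2N$ queries are made. Fix the frames and the random seed. At most $4Q/T$ blocks receive $T$ touches. The modified run thus depends on $J$ only through at most $\frac12\log_2N$ adaptively read signs $b_j$, and it has at most $\sqrt N$ possible outputs. Each output is correct for at most two values of $J$. The success probability of the true run is at most $2/\sqrt N+o(1)<1/2$.

Since $T\log N\gtrsim\sqrt\kappa\log^2(1/\epsilon)$ and $\epsilon\le B^{-C_1}$, Proposition 4 completes the proof. □

Some restriction on each parameter is necessary. At $\kappa=1$, one query determines $f$. For fixed $\epsilon$, the bound $O(\epsilon^{-2})$ does not grow with $\kappa$. For fixed $n$, Theorem 1 gives a linear rate.

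## 5. APPLICATION TO TWO UNIMODAL VECTORS

The localization model in [1] has one unimodal vector for each spatial axis. For $p=2$, the descent argument of [1] still gives $O(\epsilon^{-2})$ queries. One linear minimization gives a feasible start with error at most $2$. While the gap exceeds $\epsilon$, a Frank-Wolfe step of size $\epsilon/4$ stays feasible and lowers $f$ by at least $\epsilon^2/8$.

Unlike the case $p=1$, this bound cannot be reduced to a polylogarithmic one. The proof hides a narrow trench in the square, as in [8, 9].

**Theorem 3** (Two Vectors)**.** *There is an absolute constant $c_0>0$ with the following property. Let $p=2$ and $\kappa\ge\kappa_0$, and let $\epsilon$ be below an absolute constant. In some dimension $n\le1/\epsilon$, any randomized algorithm that finds an $\epsilon$-stationary pair with probability at least $1/2$ for every $f\in\mathcal F_\kappa$ needs at least $\epsilon^{-c_0}$ queries in the worst case.*

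*Proof.* Since $\mathcal F_{\kappa_0}\subseteq\mathcal F_\kappa$, take $\mu=\mu_0$. Put $n_0=0$, $N=\lfloor\epsilon^{-1/(7C_1)}\rfloor$ and $B=N^7$. Let $\gamma_j=1/2$ for $j\le1$. For $j\ge2$, let the $\gamma_j$ be independent and uniform on $[1/4,3/4]$. Define

$$\Gamma(u_1)=\sum_{j\in\mathbb Z}\gamma_j\rho_j(u_1),\qquad t=N^2(u_2-\Gamma(u_1)),\qquad\beta(t)=(1-t^2)_+^3,$$

$$h(u)=\chi(u_1)\chi(u_2)\big[(1+u_1)(1-2\beta(t))+N^{-2}\rho_0(u_1)(u_2-\tfrac12)^2\big].$$

The function $h=\bar h$ and its first two derivatives are $O(N^6)$, so it is admissible. Since $\Gamma=1/2$ wherever $\rho_0\ne0$, on $[0,1]^2$ we have

$$\partial_2h=-2N^2(1+u_1)\beta'(t)+2N^{-4}\rho_0(u_1)\,t,$$

$$\partial_1h=1-2\beta(t)-\Gamma'(u_1)\,\partial_2h+O(1/N).$$

Each term of $\partial_2h$ is zero or has the sign of $t$.

Let $u$ be critical. If $|t|<1$, then $0<u_2<1$, so $|\partial_2h|\le N^{-7}$. If $|t|\ge1$, then $\Gamma'\partial_2h=0$. As $\Gamma'=O(N)$, in both cases $\partial_1h=1-2\beta(t)+O(1/N)$. There are three possibilities.

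- If $1/4\le\beta(t)\le3/4$, then $|t|<1$ and $|\partial_2h|\gtrsim N^2$, a contradiction.
- If $\beta(t)<1/4$, then $\partial_1h>1/3$, so $u_1=0$. Also $|t|>1/2$. Thus $\partial_2h$ has the sign of $u_2-1/2$ and magnitude at least $N^{-4}$, which contradicts criticality.
- If $\beta(t)>3/4$, then $\partial_1h<-1/3$, so $u_1=1$.

Every critical point therefore has $u_1=1$ and $|t|<1$.

Count the output as a final query. Call the $r$th query *lucky* if $u_1\ge(r+1)/N$ and $|t|<1$. Modify the oracle so that it replaces $\beta$ by zero whenever the $r$th query has $u_1\ge(r+1)/N$. The true and modified runs agree until a lucky query is made.

In the modified run, the $r$th query depends only on the random seed and on the $\gamma_j$ with $j\le r$. If it has $u_1\ge(r+1)/N$, then $\Gamma(u_1)$ is a convex combination of at most two later $\gamma_j$. Its conditional density is at most $4$, so the query is lucky with probability at most $8N^{-2}$.

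After at most $N-2$ queries, a correct output is itself lucky. The success probability is thus at most $8/N$. Proposition 4 gives the result with $c_0=1/(8C_1)$. □

This theorem concerns general objectives under two unimodality constraints. It makes no claim about the particular least squares tensor objective of [1].

## 6. CONCLUSIONS

This paper determined how far strong convexity can improve the dimension-free rate of [1] for one unimodal probability vector. For $\kappa\ge\kappa_0$ and $\epsilon\le\kappa^{-C}$, the optimal number of queries is $\Theta(\sqrt\kappa\log^2(1/\epsilon))$, which exceeds the convex-set complexity by a factor of order $\log(1/\epsilon)$. For $\kappa\ge\kappa_0$, a second unimodal vector makes the complexity polynomial in $1/\epsilon$. The constant $\kappa_0$ from our construction is very large. Its smallest possible value and the exact exponent for two vectors are not determined here.

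## 7. REFERENCES

[1] J. Chen and U. Mitra, "A modified Frank-Wolfe algorithm for tensor factorization with unimodal signals," in *Proc. IEEE ICASSP*, 2019.

[2] S. Lacoste-Julien, "Convergence rate of Frank-Wolfe for non-convex objectives," arXiv:1607.00345, 2016.

[3] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed. Springer, 2018.

[4] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NIPS*, 2016.

[5] A. M. S. Ang, N. Gillis, A. Vandaele, and H. De Sterck, "Nonnegative unimodal matrix factorization," in *Proc. IEEE ICASSP*, 2021.

[6] H. Wang, S. Ibrahim, and R. Mazumder, "Nonparametric finite mixture models with possible shape constraints: A cubic Newton approach," arXiv:2107.08535, 2021.

[7] S. Chewi, S. Bubeck, and A. Salim, "On the complexity of finding stationary points of smooth functions in one dimension," arXiv:2209.07513, 2022.

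[8] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM J. Optim.*, vol. 3, no. 1, pp. 60–80, 1993.

[9] S. Bubeck and D. Mikulincer, "How to trap a gradient flow," in *Proc. COLT*, 2020, pp. 940–960.

[10] H. Zhou, C. Liu, and T. Suzuki, "Gradient descent is optimal for nonconvex optimization when $d\ge7$," arXiv:2612.39689, 2026.

[11] B. Grimmer and N. Liu, "Lower bounds for linear minimization oracle methods optimizing over strongly convex sets," arXiv:2602.22608, 2026.

[12] A. Basu, H. Jiang, P. Kerger, and M. Molinaro, "Information complexity of mixed-integer convex optimization," arXiv:2308.11153, 2023.

[13] J. Kiefer, "Sequential minimax search for a maximum," *Proc. Amer. Math. Soc.*, vol. 4, pp. 502–506, 1953.

[14] D. Azagra and C. Mudarra, "An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces," *J. Math. Anal. Appl.*, vol. 446, 2017. Theorem numbering as in arXiv:1603.00241.

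[15] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, pp. 307–345, 2017.
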